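# The Statistical Price of Logit Averaging: Matching Rates under Equal and Self-Reported Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, $K$ sites with $n$ observations each report logits over $V$ tokens, and a server takes the softmax of their average. Existing guarantees credit this predictor with all $Kn$ observations, under conditions that exclude rare tokens. This paper determines what the sites are worth when local learners are arbitrary and bandwidth is free. With equal weights, the minimax Kullback–Leibler risk has order $\ln\bigl(1+V/(n\min\{n,1+\ln K\})\bigr)$ for all $K,n,V$. Thus $K$ sites are worth about $\ln K$. The pooled rate returns when every token has expected local count of order at least $\ln K$, and this threshold is sharp. If sites also report their own pooling weights, the gain exceeds every power of $\ln K$ but stays below every power of $K$. For binary responses it is $\exp\{(1+o(1))(54\pi^2\ln K)^{1/3}\}$.

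## 1 Introduction

Most tokens in a vocabulary are rare. In a consortium of hospitals, a drug name may occur in many records overall and in none held by a given site. Such tokens are a main reason to federate, and they are where a local logit is least reliable.

Federated distillation combines sites by averaging logits (Lin et al., 2020), sometimes with confidence weights computed from local data (Sattler et al., 2021). The result is a logarithmic opinion pool (Genest and Zidek, 1986). Dubey and Huo (2026) determine the communication price of this step in Federated Probe-Logit Distillation (FPLD). Their statistical term is the centralized rate $d/(Kn)$ for a $d$-parameter model. It is proved for local maximum likelihood with $n\gtrsim Kd$, with constants that depend on the logit cap and the Fisher information. This paper asks whether averaging also has a statistical price. *With the best possible local learners, how many observations is an average of $K$ logit vectors worth?*

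Earlier analyses of one-shot averaging treat particular local estimators and bias corrections (Zhang et al., 2013; Shamir et al., 2014; Rosenblatt and Nadler, 2016). They leave open whether a better correction could remove the loss. The lower bounds here cover every local rule.

**Reading the rates.** For fixed $V$ and $n\ge\ln K$, write the minimax risk as $1/(nK_{\rm eff})$.

| Pool | $K_{\rm eff}$ |
|---|---|
| probabilities, equal weights (classical) | $\Theta(K)$ |
| logits, equal weights | $\Theta(\ln K)$ |
| logits, self-reported weights | $\exp\Theta\bigl((\ln K)^{1/3}\bigr)$ |

The mean of a local logit is a polynomial in the token probability, and extra sites raise its usable degree only logarithmically. This mechanism is familiar from entropy estimation (Jiao et al., 2015; Wu and Yang, 2016) and binomial mixtures (Vinayak et al., 2019).

Data-dependent weights turn the polynomial into a rational function. Dereziński and Mahoney (2019) used such weights to remove the bias of a matrix inverse. For the logarithm they lead to the root-exponential approximation rates of Newman (1964) and Stahl (2003).

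**Contributions.**

1. **Matching rates under equal weights (Theorem 1).** The bounds hold for all $K,n,V$, with universal constants, and track the smallest token probability.
2. **The threshold for the pooled rate (Corollary 2).** In the categorical model with bounded logits, a closed-form rule replaces the requirement $n\gtrsim KV$ by $n\gtrsim V\ln K$.
3. **The value of self-reported weights (Theorem 3).** The cube-root law holds for every fixed $V$, with the exact constant for $V=2$. The converse allows randomized, site-specific and heavy-tailed weights.

**Scope.** The results concern the aggregate teacher after one round, at one probe context. This is the finite-sample categorical problem of Dubey and Huo.

## 2 Setup

**Sites and data.** Let $V\ge2$, and let $\Delta_\tau$ be the set of distributions $p$ on $V$ tokens with $\min_vp_v\ge\tau$. The datasets $\mathcal D_1,\dots,\mathcal D_K$ are independent, and each consists of $n$ i.i.d. draws from $p$.

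**Protocols.** A variable $U$, independent of the data, holds all public and private randomness. Site $i$ delivers logits $g_i(\mathcal D_i,U)\in\mathbb R^V$ and a weight $w_i(\mathcal D_i,U)>0$. The server outputs
$$q=\operatorname{softmax}(z),\qquad z=\frac{\sum_iw_ig_i}{\sum_iw_i}.$$
The local rules are arbitrary and may depend on $(K,n,V,\tau)$. Any quantization and decoding is part of $g_i$.

**Risk.** Let $\mathfrak M_{\rm eq}(K,n,V,\tau)$ be the infimum of $\sup_{p\in\Delta_\tau}\mathbb E\,\mathrm{KL}(p\|q)$ over protocols with $w_i\equiv1$. Let $\mathfrak M_{\rm wt}(K,n,V)$ be the infimum over all protocols, with $\tau=0$.

**Benchmark.** Averaging the local probability estimates $(N_v+1/K)/(n+V/K)$, where $N_v$ counts token $v$, gives the add-one estimator on the pooled data. Its risk is at most $\ln(1+V/(Kn))$.

## 3 Matching Rates under Equal Weights

Put
$$r=\min\{n,\lceil1+\ln K\rceil\},\qquad \Psi_c=\frac1{Kn}+\frac{e^{-c\sqrt{nr\tau}}}{nr}.$$

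**Theorem 1 (Price of logit averaging).** *There are universal constants $c,C>0$ such that, for all $K,n\ge1$, $V\ge2$ and $0\le\tau\le1/(64V)$,*
$$c\ln(1+V\Psi_C)\le\mathfrak M_{\rm eq}(K,n,V,\tau)\le C\ln(1+V\Psi_c).$$
*In particular, $\mathfrak M_{\rm eq}(K,n,V,0)\asymp\ln(1+V/(nr))$.*

**Interpretation.** Over the whole simplex, consistency is possible exactly when $V=o(nr)$. If $V\gtrsim n^2$, no number of sites achieves it.

The hard distributions have moderate logits. All their probabilities are at least $1/\max\{16V,128nr\}$. For $V=50{,}257$, $n=10^6$ and $K\le1000$, their centered logits lie in $[-21,21]$, within the caps that Dubey and Huo report for GPT models.

**Corollary 2 (Threshold for the pooled rate).** *Let $H_k=\sum_{j=1}^k1/j$. If $n\min_vp_v\ge1+\ln K$, averaging the local logits $g_v=H_{N_v}$ has risk at most $CV/(Kn)$. Conversely, suppose $V\le n$, $\tau\le1/(64V)$ and $\mathfrak M_{\rm eq}\le C_0V/(Kn)$. Then $n\tau\ge c\ln K$ once $K\ge K_0(C_0)$.*

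Harmonic numbers are a known bias correction for logarithms of counts; see Schürmann (2004), who builds on work of Grassberger. With centered logits bounded by $L_\ell$, the sufficient condition holds when $n\ge e^{2L_\ell}V(1+\ln K)$.

**Remark (finite bandwidth).** FPLD's subtractive dither with step $\delta$ adds at most $\delta^2/(24K)$ to these upper bounds. Indeed, Jensen's inequality bounds the increase by $\ln\mathbb Ee^{\bar e}$, where $\bar e$ averages $K$ independent uniform errors.

Both results are proved in Appendix B.

## 4 The Value of Self-Reported Weights

**Theorem 3 (Cube-root law).** *Fix $V\ge2$. As $K\to\infty$, uniformly over $n\ge\ln K$,*
$$(1-o(1))\left(\frac{54\pi^2\ln K}{V-1}\right)^{1/3}\le\ln\frac1{n\,\mathfrak M_{\rm wt}(K,n,V)}\le(1+o(1))\,(54\pi^2\ln K)^{1/3}.$$
*The right inequality holds uniformly over all $n$ and $V$. For $V=2$ the two sides agree.*

**Interpretation.** The constant has a short heuristic explanation. Suppose the target risk is $e^{-L}/n$. A token with expected local count $e^{x-L}$, where $0<x<L$, needs logit accuracy $e^{-x/2}$. A rational approximation to the logarithm with this accuracy uses about $k=x^2/(8\pi^2)$ poles below that scale.

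The pooled weight then rests on sites that saw the token about $k$ times. Such sites exist only if $\ln K$ exceeds about $k(L-x)$. The worst scale is $x=2L/3$, which gives $\ln K=L^3/(54\pi^2)$.

The main difficulty in the converse is that a weighted average need not be close to a ratio of expectations. Appendix C.2 shows that accuracy forces this after a truncation that depends on $p$. It then joins the different truncations into one rational function.

## 5 Discussion

When all tokens are locally common, harmonic-number logits make averaging statistically free up to a constant. When some are rare, neither local training nor self-reported weights recover a power of $K$. Probability averaging avoids the loss. So does a second round: sites can first report their counts as logits, after which the broadcast reveals the pooled counts.

Theorem 3 describes growth in $K$ and is not a numerical guide. Its exponent falls below $\ln K$ only for $K$ above roughly $10^{10}$. The exact constant for $V>2$, separate weights for each token, and models that share parameters across contexts remain open.

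# Supplementary Material

## A Preliminaries

Let $d(p,y)=p\ln(p/y)-p+y$. Since $\ln s\le s-1$,
$$\mathrm{KL}(p\|q)=\sum_vp_v(\ln p_v-z_v)+\ln\sum_ve^{z_v}\le\sum_vd(p_v,e^{z_v}).\tag{1}$$
For $s\ge0$ let $\psi(s)=e^{-s}-1+s$. This function is convex, increasing and of order $\min\{s,s^2\}$. With $\delta_v=\ln(q_v/p_v)$ on the support of $p$,
$$\mathrm{KL}(p\|q)\ge\sum_vp_v(e^{\delta_v}-1-\delta_v)\ge\sum_vp_v\psi(|\delta_v|).\tag{2}$$

**Lemma 4 (Fluctuations).** *Let $N\sim\mathrm{Bin}(n,p)$ and $|g(j)-g(j-1)|\le A/j$. If $|\theta|A\le1$, then*
$$\mathbb Ee^{\theta(g(N)-\mathbb Eg(N))}\le\exp\{C\theta^2A^2/(1+np)\}.$$

*Proof.* The function $g$ is $A$-Lipschitz in $\ln(j+\frac12)$. Let $N'$ be an independent copy and $X=\ln\frac{N+1/2}{N'+1/2}$. By Jensen's inequality and symmetry, the left side is at most
$$\mathbb E\cosh(\theta AX)\le1+\theta^2A^2(\mathbb E\cosh X-1).$$
Here $\mathbb E\cosh X=(np+\frac12)\,\mathbb E(N+\frac12)^{-1}$, which is at most $3$ if $np\le1$. Otherwise use
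$$\mathbb E\frac1{N+1/2}\le\mathbb E\Bigl[\frac1{N+1}+\frac2{(N+1)(N+2)}\Bigr]\le\frac1{np}+\frac2{(np)^2}.\qquad\square$$

**Lemma 5 (Limit on cancellation).** *If $\bar Y$ averages $K$ independent copies of an integrable $Y$, then $\mathbb E|Y|\le4\sqrt K\,\mathbb E|\bar Y|$.*

*Proof.* Let $Z_i=Y_i-Y_i'$ be symmetrizations. The Khintchine and Cauchy–Schwarz inequalities give
$$2K\,\mathbb E|\bar Y|\ge\mathbb E\Bigl|\sum Z_i\Bigr|\ge2^{-1/2}\,\mathbb E\Bigl(\sum Z_i^2\Bigr)^{1/2}\ge\sqrt{K/2}\;\mathbb E|Y-\mathbb EY|.$$
Combine this with $|\mathbb EY|\le\mathbb E|\bar Y|$. $\square$

## B Proofs for Section 3

### B.1 Upper bound in Theorem 1

Let $u(0)=1$ and $W(p)=\mathbb Eu(N)$ for $N\sim\mathrm{Bin}(n,p)$. Define $g$ by $g(n)=0$ and $g(j)-g(j-1)=(1-u(j))/j$. Every site reports $g(N_v)$ for token $v$.

The mean $F(p)=\mathbb Eg(N)$ satisfies $pF'(p)=\mathbb E[N(g(N)-g(N-1))]=1-W(p)$. Hence
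$$F(p)=\ln p+\int_p^1\frac{W(s)}s\,ds.\tag{3}$$
Suppose $|1-u|\le A\le K$, $A^2\le CK$ and $e^{F(p)}\le C(p+1/n)$. For a token of probability $p$, Lemma 4 gives $\mathbb Ee^{z_v}\le Ce^{F(p)}$ and
$$\mathbb E\,d(p,e^{z_v})=d(p,e^F)+e^F\bigl(\mathbb Ee^{z_v-F}-1\bigr)\le d(p,e^F)+\frac{CA^2}{Kn}.\tag{4}$$

*Case 1: $n\tau\ge1+\ln K$.* Take $u(j)=\mathbf 1\{j=0\}$. Then $g(j)=H_j-H_n$, $A=1$ and $W=(1-p)^n$. By (3), $0\le F-\ln p\le e^{-np}/(np)$, so $d(p,e^F)\le C/(K^2n)$ for $p\ge\tau$. By (1) and (4), the risk is at most $CV/(Kn)$. This suffices because $V\le1/\tau\le n$. The case does not use $\tau\le1/(64V)$.

*Case 2: $n\tau<1+\ln K$.* If $K\le3$, let each site report its add-one estimator and use convexity of the loss in $z$. If $nr<400$, output the uniform distribution. Otherwise put $J=\lfloor\sqrt{nr}/20\rfloor$. With $p=\sin^2\phi$ and $T_J$ the Chebyshev polynomial, let
$$S(p)=\frac{\sin^2J\phi}{J^2\sin^2\phi}\cdot\frac{T_J\bigl(\frac{1+\tau-2p}{1-\tau}\bigr)}{T_J\bigl(\frac{1+\tau}{1-\tau}\bigr)}=\sum_is_ip^i.$$
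This polynomial has degree $k=2J-1$ and $S(0)=1$. It satisfies $|S|\le\min\{1,1/(J^2p)\}$ on $[0,1]$, and $|S|\le2e^{-2J\sqrt\tau}/(J^2p)$ on $[\tau,1]$.

V. Markov's inequality, applied to a degree-$k$ polynomial bounded by one on $[0,1]$, gives $|s_i|\le(2k)^{2i}/(2i)!$ and $|S'|\le2k^2$.

Let $n_1=\lfloor n/2\rfloor$ and $W=(1-p)^{n-n_1}S$. Its unbiased estimator is
$$u(j)=\frac{\binom{n_1}j}{\binom nj}\sum_is_i\frac{\binom ji}{\binom{n_1}i},\qquad|u(j)|\le2^{-j}e^{2k\sqrt{j/n_1}}\le e^{k^2/(n_1\ln2)}\le e^{r/20}.$$
We may therefore take $A=3K^{1/20}\le K$.

We have $|F'|=|1-W|/p\le n+2k^2\le CJ^2$. Use this for $p\le J^{-2}$ and (3) for $p\ge J^{-2}$ to obtain
$$|F(p)-\ln(p+J^{-2})|\le C\ \text{ on }[0,1],\qquad d(p,e^F)\le CJ^{-2}e^{-4J\sqrt\tau}\ \text{ on }[\tau,1].$$
Both $r$ and $\sqrt{nr\tau}$ are at most $2+\ln K$, so $A^2/(Kn)\le C\Psi_{1/2}$. By (1) and (4), the risk is at most $CV\Psi_c$. This suffices when $V\le nr$.

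When $V>nr$, we have $\Psi_c\asymp1/(nr)$. The identity in (1) and Jensen's inequality then bound the risk by
$$C+\ln\sum_v\mathbb Ee^{z_v}\le C'+\ln(1+V/J^2).\qquad\square$$

### B.2 Lower bound in Theorem 1

*Step 1 (symmetrization).* Center $z$ and assume the risk is finite. Finite risk at the uniform distribution makes $z$ integrable in $U$ for every data value. Sums of single-site functions form a finite-dimensional space, so $\mathbb E_Uz$ is again such a sum. The loss is convex in $z$. Averaging over $U$ and over permutations of the sites, we may assume that all sites use one deterministic rule $g$.

*Step 2 (one token).* Put $h=r/(32n)$ and fix $a>0$ with $\tau\le a\le\min\{h/4,1/(16V)\}$. Give token $v$ mass $t$ and token $V$ mass $b-t$, where $b\ge3/4$, and hold the other masses fixed. Write
$$\Lambda(t)=\ln\frac t{b-t},\qquad e_v=z_v-z_V-\Lambda(t).$$

Parametrize $[a,h]$ by $t=\frac{h+a}2-\frac{h-a}2\cos\alpha$. Let $\sigma$ be the signed measure on $[a,h]$ that evaluates, at $\alpha=0$, a function minus its de la Vallée Poussin mean. That mean has norm at most $3$. Its Fourier multipliers lie in $[0,1]$, equal one up to frequency $r$, and vanish from $2r$ on. Thus $\|\sigma\|\le4$, and $\sigma$ annihilates polynomials of degree at most $r$.

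With $\rho=(\sqrt h-\sqrt a)/(\sqrt h+\sqrt a)$,
$$\Lambda=\text{const}-2\sum_{k\ge1}\frac{\rho^k-(-\rho')^k}k\cos k\alpha.$$
Here $\rho'$ is the same ratio for $[b-h,b-a]$, and $\rho'\le\rho$ because $b\ge a+h$. All coefficients therefore have one sign. Put $y=40\sqrt{nra}$, which is at least $(2r+1)\ln(1/\rho)$. Keeping the odd $k>2r$ gives
$$\Bigl|\int\Lambda\,d\sigma\Bigr|\ge\sum_{k>2r}\frac{\rho^k}k\ge\int_y^\infty\frac{e^{-s}}s\,ds\ge\Gamma:=e^{-y-1}\ln(1+1/y).$$

Let $Y=g_v-g_V-\Lambda(8h)$ and $F(t)=\mathbb E_tY$, a polynomial of degree at most $n$. If $r=n$, then $\int F\,d\sigma=0$. Otherwise $r\ge1+\ln K$. For complex $|t|=8h$, comparing likelihoods term by term and applying Lemma 5 gives
$$|F(t)|\le\Bigl(\frac{b+8h}{b-8h}\Bigr)^n\mathbb E_{8h}|Y|\le4e^r\sqrt K\,\mathbb E_{8h}|e_v|.$$
By Cauchy's estimates, the Taylor remainder after degree $r$ is at most $8^{-r}/7$ times this bound on $[0,h]$. So $|\int F\,d\sigma|\le\mathbb E_{8h}|e_v|$ in both cases.

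Let $\mu$ be $|\sigma|+\delta_{8h}$, normalized to mass one. It does not depend on the other masses, and we have shown
$$\int\mathbb E_t|e_v|\,\mu(dt)\ge\Gamma/5.\tag{5}$$

*Step 3 (all tokens).* Following the change of measure of Wu and Yang (2016), let $\nu(dt)=(a/t)\mu(dt)$, with the remaining mass placed at $a$. Its mean is at most $2a$. Draw $p_1,\dots,p_{V-1}$ independently from $\nu$. For each $v$, the other draws sum to at most $1/4$ with probability at least $1/2$. In that event $p_V:=1-\sum_{v<V}p_v\ge1/2$ and $p\in\Delta_\tau$.

When $p_V\ge1/2$, (2) and $e_v=\delta_v-\delta_V$ give $\mathrm{KL}(p\|q)\ge2\sum_{v<V}p_v\psi(|e_v|/2)$. Integrate the $v$th term over the event just described. By (5) and Jensen's inequality,
$$\mathfrak M_{\rm eq}\ge(V-1)\,a\,\psi(\Gamma/10).\tag{6}$$

*Step 4 (choice of $a$).* If $V>8nr$, take $a=1/(16V)$. Then $y=10\sqrt{nr/V}$, and (6) is at least $c\ln(1+V/(nr))$. This suffices because $r\le K$.

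Now let $V\le8nr$. Give pairs of tokens the masses $(1\pm s)/V$, where $s^2=V/(32Kn)\le1/4$. Flipping one pair changes the law of all the data by KL divergence at most $5/32$. Assouad's lemma gives expected $\ell_1$ error at least $cs$. By Pinsker's inequality, $\mathfrak M_{\rm eq}\ge cV/(Kn)$.

If $\tau\le h/4$, then (6) with $a=\max\{\tau,1/(128nr)\}$ supplies the other term, $cVe^{-160\sqrt{nr\tau}}/(nr)$. If $\tau>h/4$, then $r<n$ because $\tau\le1/128$. Hence $\sqrt{nr\tau}\ge r/12\ge(\ln K)/12$, and $\Psi_{160}\le2/(Kn)$. $\square$

### B.3 Proof of Corollary 2

The first claim is Case 1 above. For the second, $V\le n$ and Theorem 1 give $ce^{-C\sqrt{nr\tau}}/r\le C_0/K$. Take logarithms and use $r\le2+\ln K$. $\square$

## C Proof of Theorem 3

### C.1 Achievability

Fix a small $\eta>0$. Constants $C$ may now depend on $\eta$ and $V$, while $C_1,C_2$ are absolute. Put $m=\lfloor n/(V+2)\rfloor$ and define $L$ by
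$$\ln K=(1+C_2\eta)(V-1)\frac{L^3}{54\pi^2}.$$
Then $m\ge L^2$ for large $K$. It suffices to attain risk $Ce^{-L}/n$ and let $\eta\to0$.

*Step 1 (the bias to be removed).* Put $\tau_0=e^{-L}/m$, $x=\ln(p/\tau_0)$ and $s(t)=\tau_0e^t$. Let $N\sim\mathrm{Bin}(m-1,p)$. Substituting $(p+s)/(1+s)$ for the integration variable in (3) gives
$$\mathbb E(H_N-H_{m-1})=\ln p+(1-p)^m\int_{\mathbb R}f,\qquad f(t)=\frac{(1+s(t))^{-m}}{1+e^{x-t}}.\tag{7}$$

*Step 2 (quadrature).* We use a trapezoidal rule with tapered nodes, as in Herremans et al. (2023). Let
$$Q(t)=\frac{(1+\eta)t^2}{8\pi^2}+L^{3/2}e^{(t-L)/\sqrt L}.$$
Define $t_*,t_1,t_2,\ldots>0$ by $Q(t_*)=\frac12$ and $Q(t_a)=a$. For large $L$ we have $2\le t_*\le2\pi$.

Let the path $\gamma$ rise from $t_*$ to height $\pi/(1+\eta)$, run to real part $L$, descend to height $1$, and run to infinity. Between $\gamma$ and the real axis, $f$ is analytic and $\operatorname{Im}Q>0$.

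Above a real $T\ge2$ with $Q(T)\in\mathbb Z+\frac12$, up to height $\pi$, we have $|\operatorname{Re}Q-Q(T)|\le\operatorname{Im}Q$. Hence $|e^{-2\pi iQ}-1|\ge c$ there. Closing the contour along such segments, the residue theorem for $\pi\cot(\pi Q)f$ gives
$$\sum_{a\ge1}\frac{f(t_a)}{Q'(t_a)}-\int_{t_*}^\infty f=2\operatorname{Re}\int_\gamma\frac{f(t)\,dt}{e^{-2\pi iQ(t)}-1}.$$

On the first two pieces of $\gamma$, $|f|\le C\min\{1,e^{\operatorname{Re}t-x}\}$. On the second piece, $2\pi\operatorname{Im}Q\ge\frac12\operatorname{Re}t$. On the last two, $|f|\le Ce^{L-\operatorname{Re}t}$ and $2\pi\operatorname{Im}Q\ge L$. The quadrature error is therefore at most
$$C\min\{1,e^{-x/2}\}+Ce^{-L}.$$

Keep the first $D=\lceil Q(L+\ln2L)\rceil\le L^2$ nodes. Convexity gives $1/Q'(t_a)\le t_a-t_{a-1}$ for $a\ge2$. The dropped terms thus total at most $\int_{2L/m}^\infty(1+s)^{-m}ds/s\le e^{-L}$. What remains is
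$$R(p)=\sum_{a\le D}\frac{c_a}{1+p/s(t_a)},\qquad c_a>0,\quad\sum_ac_a\le2L.$$
The retained nodes satisfy
$$\#\{a\le D:t_a\le y\}\le\frac{(1+\eta)y^2}{8\pi^2}+O(L^{3/2})\qquad(y\ge0).\tag{8}$$

Let $F(p)$ be (7) minus $(1-p)^mR(p)$. The omitted piece $(1-p)^m\int_{-\infty}^{t_*}f$ is $O(\tau_0/p)$ for $p\ge\tau_0$, and is $\ln(\tau_0/p)+O(1)$ for $p\le\tau_0$. Also $(1-p)^me^{-L}\le\min\{1,e^{-x/2}\}$. Consequently
$$|F(p)-\ln(p+\tau_0)|\le C\sqrt{\frac{\tau_0}{p+\tau_0}},\qquad d(p,e^{F(p)})\le C\tau_0.\tag{9}$$

*Step 3 (the protocol).* Let $\mathsf B(p)=\prod_{a\le D}(1+p/s(t_a))$ and $\mathsf A=R\mathsf B$. Both have nonnegative coefficients, and those of $\mathsf A$ are at most $2L$ times those of $\mathsf B$. Each site uses $V+2$ disjoint blocks of its sample.

- A block of size $m-1$ supplies the counts $N_v$.
- A block of size $m$ supplies the indicator $I_v$ that token $v$ is absent.
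- For each $v$, a separate block of size $m$ supplies a count $N_v'$. Replacing $p^k$ by $U_k=\binom{N_v'}k/\binom mk$ gives unbiased estimates $\hat{\mathsf A}_v$ and $\hat{\mathsf B}_v\ge1$.

The site reports
$$w=\prod_v\hat{\mathsf B}_v,\qquad g_v=H_{N_v}-H_{m-1}-Y_v,\qquad Y_v=I_v\hat{\mathsf A}_v/\hat{\mathsf B}_v\in[0,2L].$$
By independence, $y_v:=\mathbb E[wY_v]/\mathbb Ew=(1-p_v)^mR(p_v)$.

*Step 4 (moments of the weight).* Second moments overstate the cost of importance sampling (compare Chatterjee and Diaconis, 2018), so we use the moment of order $1+\eta$.

We have $\mathbb EU_k^2=\mathbb Ep^{2k-X}$, where $X$ is the overlap of two independent uniform $k$-subsets of the block. By Hoeffding (1963), $X$ is dominated in convex order by $\mathrm{Bin}(k,k/m)$. Thus $\mathbb EU_k^2\le p^k(p+D/m)^k$. The Hölder and Minkowski inequalities give
$$\|\hat{\mathsf B}\|_{1+\eta}\le\mathsf B(pe^\delta),\qquad\delta=\frac\eta{1+\eta}\ln\bigl(1+De^{L-x}\bigr).$$
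Since $\ln\mathsf B$ is convex in $x$,
$$\ln\mathbb E\bigl(\hat{\mathsf B}/\mathsf B(p)\bigr)^{1+\eta}\le(1+\eta)\,\delta\sum_{a\le D}\frac1{1+e^{t_a-x-\delta}}.$$

For $0\le x\le L$, split the sum at $t_a=x+\delta+\sqrt L$ and apply (8). Since $\max_x(L-x)x^2=4L^3/27$, the bound is at most $\eta(1+C_1\eta)L^3/(54\pi^2)$. For $x<0$ the same bound holds up to $O(1)$, because $pe^\delta$ increases with $p$ and $1\le\mathsf B(p)\le\mathsf B(\tau_0)=O(1)$. For $x\ge L$ the bound is $O(D\ln D)=o(L^3)$.

The most likely token has $x\ge L$. For a suitable $C_2$, the normalized weight $\tilde w=w/\mathbb Ew$ therefore satisfies
$$\mathbb E\tilde w^{1+\eta}\le K^{\eta(1-\eta)}.$$

*Step 5 (risk).* Fix a token and drop its index. Let $\omega_i=w_i/\sum_jw_j$ and $\zeta=\sum_i\omega_iY_i-y$. With bars denoting averages over sites,
$$|\zeta|\le\bigl|\overline{\tilde w(Y-y)}\bigr|+2L\,|\bar{\tilde w}-1|,\qquad\sum_i\omega_i^2\le\frac{\max_i\tilde w_i}K+|\bar{\tilde w}-1|.$$
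For independent centered variables, von Bahr and Esseen (1965) give $\mathbb E|\sum X_i|^{1+\eta}\le2\sum\mathbb E|X_i|^{1+\eta}$. Also $\max_i\tilde w_i^{1+\eta}\le\sum_i\tilde w_i^{1+\eta}$. Hence
$$\mathbb E|\zeta|+\mathbb E\sum_i\omega_i^2\le CLK^{-\eta^2/2}.$$
The absence indicators also give $\mathbb E|\zeta|\le4LKe^{-mp}$. Using this when $mp\ge4\ln K$, we get $(1+mp)\,\mathbb E|\zeta|\le CLK^{-\eta^2/2}\ln K$ for every $p$.

Write $z=F-\zeta+\xi$, where $\xi$ is the weighted average of the centered harmonic numbers. Given the other blocks, $\xi$ has mean zero and Lemma 4 applies to each of its terms. Since $|\zeta|\le2L$ and $e^F\le C(1+mp)/m$,
$$\mathbb E\,d(p,e^z)\le d(p,e^F)+\frac{Ce^{2L}}m\,\mathbb E\Bigl[(1+mp)|\zeta|+\sum_i\omega_i^2\Bigr]\le C\tau_0.$$
The last step uses (9) and $e^L=K^{o(1)}$. Summing in (1) finishes the proof. $\square$

### C.2 Converse

The following inequality is a finite-point form of the classical lower bounds for rational approximation of Markov functions (Gonchar, 1978).

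**Lemma 6 (Rational approximation of the logarithm).** *Let $\mathsf A,\mathsf B$ be real polynomials of degree at most $D$. For any $2D+2$ distinct reals $\xi_a$ with $\mathsf B(e^{\xi_a})\ne0$,*
$$\sum_a\Bigl|\frac{\mathsf A(e^{\xi_a})}{\mathsf B(e^{\xi_a})}-\xi_a\Bigr|\prod_{b\ne a}\coth\frac{|\xi_a-\xi_b|}4\ge\frac\pi4.$$

*Proof.* Put $y_a=e^{\xi_a}$, and let $e_a$ be the absolute errors. Take the divided difference of $\mathsf B^2\ln y-\mathsf A\mathsf B$ at all the $y_a$. It annihilates polynomials of degree at most $2D$. The formula $\ln y=\int_0^\infty(\frac1{1+s}-\frac1{y+s})\,ds$ then gives
$$I:=\int_0^\infty\frac{\mathsf B(-s)^2}{\prod_b(y_b+s)}\,ds\le\sum_a\frac{\mathsf B(y_a)^2e_a}{\prod_{b\ne a}|y_a-y_b|}.$$
The function $\Phi(y)=\mathsf B(y)^2/\prod_b(\sqrt y+\sqrt{y_b})^2$ is analytic off $(-\infty,0]$ and is $O(|y|^{-2})$. On both sides of the cut, its modulus is the integrand of $I$. Cauchy's formula gives $\Phi(y_a)\le I/(\pi y_a)$. Substitute the resulting bound for $\mathsf B(y_a)^2$ and divide by $I>0$. $\square$

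Suppose a protocol has worst-case risk at most $e^{-L}/n$, where $L\to\infty$. Put $D=\min\{n,\lceil3\ln K/L\rceil\}$. We show that
$$D\ge(1-o(1))\frac{L^2}{18\pi^2}.\tag{10}$$
This gives $L^3\le(1+o(1))\,54\pi^2\ln K$, as required. We may assume $D\le L^2$. Fix a small $\eta>0$. All estimates are uniform in $K,n,V$.

*Step 1 (deterministic tables).* Let $p$ be supported on two tokens, with $p_1/p_2=e^{x-L}/n$ and $x\le L$. The estimate $T=z_1-z_2+L+\ln n$ is a weighted average of local numbers. By (2),
$$\mathbb E\min\{|T-x|^2,1\}\le Ce^{-x}.$$

Let $x_j=\eta L+jL^{-3}$ range over $[\eta L,2L/3]$, so there are at most $L^4$ grid points. Put $\varepsilon_j=L^3e^{-x_j/2}$, which is exponentially small in $L$. Regard the order of each sample as part of $U$. Multiply the last display by $e^{x_j}$ and sum over $j$. By Markov's inequality, we can fix $U$ so that $|T-x_j|\le\varepsilon_j$ with probability $1-O(L^{-2})$ at every grid point.

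Site $i$ is now a table $(a_i(k),w_i(k))$ indexed by its count $k$ of token 1. We have $T=A/B$, where $A=\sum_ia_i$ and $B=\sum_iw_i$.

Condition on all counts being at most $D$. The excluded event is empty if $D=n$, and otherwise has probability at most $Ke^{-(D+1)L/3}=o(1)$. The counts remain independent, with law
$$P_j(k)=\gamma_ke^{kx_j}/Z_j\quad(0\le k\le D),\qquad\gamma_0=1,\quad Z_j=1+o(1).$$
Moreover $P_{j+1}(k)/P_j(k)=1+o(1)$ uniformly in $k$.

*Step 2 (large entries are rare).* For every $j$ but the last, define $M_j$ by
$$\sum_i\mathbb E_j\min\{w_i/M_j,1\}=\tfrac14.$$
Then $w_i(0)\le M_j/2$. For $l\in\{j,j+1\}$ we have $P_l(B>M_j)\le\frac14+o(1)$, and the event $\mathcal E=\{|A-x_lB|\le\varepsilon_jB\}$ has probability $1-o(1)$.

For a pair $(i,k)$ write $a'=a_i(k)-a_i(0)$ and $w'=w_i(k)-w_i(0)$. Call the pair *$l$-bad* if
$$|a'-x_lw'|>\varepsilon_j(2M_j+|w'|).$$
Take a configuration in $\mathcal E$ with $B\le M_j$ and count zero at site $i$. Changing that count to a bad $k$ takes the configuration out of $\mathcal E$.

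Let $X$ be the number of $l$-bad pairs present, and let $\lambda=\mathbb E_lX$. Independence gives $\mathbb E_l[X;\mathcal E^c]\ge\lambda/2$ and $\mathbb E_lX^2\le\lambda+\lambda^2$. By Cauchy–Schwarz, $\lambda^2/4\le o(1)(\lambda+\lambda^2)$. Hence $\lambda=o(1)$.

Form the *$j$th tables* by replacing each $j$-bad or $(j+1)$-bad entry with that site's entry at $k=0$. A retained entry satisfies the reverse inequality for both values of $l$. Subtracting the two gives
$$|w'|\le8L^3\varepsilon_jM_j,\qquad|a'-x_jw'|\le3\varepsilon_jM_j,\qquad|a'|+|w'|\le CL^4\varepsilon_jM_j.\tag{11}$$

*Step 3 (local rational functions).* Let $(\alpha_{jk},\beta_{jk})$ be $\gamma_k$ times the sum over sites of entry $k$ of the $j$th tables. The modified weights are positive and at most $M_j$, and $\lambda=o(1)$. Therefore
$$\sum_k\beta_{jk}e^{kx_j}=(\tfrac14+o(1))M_j.\tag{12}$$

The modified $A-x_jB$ is a sum of independent terms, each with range at most $6\varepsilon_jM_j$. It lies in $[-\varepsilon_jM_j,\varepsilon_jM_j]$ with probability at least $1/2$. By the Berry–Esseen theorem, its standard deviation is $O(\varepsilon_jM_j)$. By Chebyshev's inequality, so is its mean:
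$$\sum_k(\alpha_{jk}-x_j\beta_{jk})e^{kx_j}=O(\varepsilon_jM_j).\tag{13}$$

*Step 4 (gluing).* Consecutive tables differ only at entries that one replaces and the other retains. These have total $P_j$-mass $o(1)$. By (11) and (12), $M_{j+1}=(1+o(1))M_j$.

Put $G_j=\max_k\beta_{jk}e^{kx_j}$, which lies between $M_j/(5D+5)$ and $M_j$. Using (11) again,
$$\bigl(|\alpha_{jk}-\alpha_{j\pm1,k}|+|\beta_{jk}-\beta_{j\pm1,k}|\bigr)e^{kx_j}\le L^7\varepsilon_jG_j.\tag{14}$$
Applying (14) at the maximizing $k$ gives $G_{j-1}G_{j+1}\ge(1-L^7\varepsilon_j)^2G_j^2$. Since $\varepsilon_j$ is exponentially small and $\ln\varepsilon_j$ is linear in $j$, the sequence
$$\hat G_j=\varepsilon_jG_j\exp(j^2/L^8)$$
is log-convex.

For each $k$, let $j(k)$ minimize $\hat G_je^{-kx_j}$. This sequence is monotone between $j(k)$ and any $j$. Telescoping (14) therefore yields
$$\bigl(|\alpha_{jk}-\alpha_{j(k),k}|+|\beta_{jk}-\beta_{j(k),k}|\bigr)e^{kx_j}\le L^{11}\hat G_j\le eL^{11}\varepsilon_jM_j.$$
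Define $\mathsf A(y)=\sum_k\alpha_{j(k),k}\,y^k$ and $\mathsf B(y)=\sum_k\beta_{j(k),k}\,y^k$. By (12) and (13), $\mathsf B(e^{x_j})>0$ and
$$\Bigl|\frac{\mathsf A(e^{x_j})}{\mathsf B(e^{x_j})}-x_j\Bigr|\le L^{18}e^{-x_j/2}\tag{15}$$
at every grid point but the last.

*Step 5 (counting points).* Round to this grid the numbers $2\pi(1+\eta)\sqrt a$, $a\in\mathbb N$, that lie in its range. This gives
$$\frac{(4/9-\eta^2)L^2}{4\pi^2(1+\eta)^2}+O(1)$$
points $\xi_a$. Those below $\xi_a+\sqrt L$ are at least $h_a=2\pi^2(1+\eta)/(\xi_a+\sqrt L)$ apart. The others contribute $o(1)$ to the next sum. Since $\int_0^\infty\ln\coth(t/4)\,dt=\pi^2/2$,
$$\sum_{b\ne a}\ln\coth\frac{|\xi_a-\xi_b|}4\le\frac{\pi^2}{h_a}+o(1)=\frac{\xi_a+\sqrt L}{2(1+\eta)}+o(1).$$

Suppose there were at least $2D+2$ such points. Because $\xi_a\ge\eta L$, (15) would make the sum in Lemma 6 exponentially small, a contradiction. So there are fewer than $2D+2$ points. Letting $\eta\to0$ proves (10). $\square$
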